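# The Worst-Case Gain from Additional Cutting Points in Optimal Multisections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagouanelle and Soubry proved that, for a fixed enclosure $[L,U]$ of the derivative and under a nondegeneracy condition, the lower bound given by the optimal $N$-section increases strictly to the global minimum. We determine how far this can be made quantitative. For all $M<N$ and for functions with slopes in $[L',U']$, where $L<L'<0<U'<U$, we find the exact minimum of the ratio between the gaps left by the optimal $M$-section and $N$-section. A regular saw-tooth is extremal, and the guaranteed relative gain from one more cut is exponentially small in $M$. Without a margin on the slopes, no uniform gain is guaranteed before $N=2M$. For a fixed $f\in C^{1,\alpha}$, $0\le\alpha<1$, with $L<f'<U$, the relative gain from one more cut is at least $\exp(-o(N^{1-\alpha}))$, and this is best possible. Finally, for the sine on $[0,(4n+1)\pi]$ with enclosure $[-1,1]$, passing from $2n$ to $2n+1$ sections gains $\exp(-\Theta(3^n))$. In this example $\Theta(3^n)$ correct digits of the function are necessary and sufficient to determine the cutting points of the optimal $2n$-section within distance one.

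**Key words:** Conditioning, global optimization, kite, linear boundary value form, optimal multisection, saw-tooth cover.

## 1. Introduction

This paper is concerned with the value of additional cutting points in interval methods for the problem

$$\text{(Pb 1)}\qquad f^*=\min_{x\in X}f(x),\qquad X=[a,b],$$

when an enclosure $[L,U]$ of the slopes of $f$ is given, with $L<0<U$. As in [7], the same enclosure is used on all subintervals.

A splitting of $X$ into $N$ sections yields a lower bound for $f^*$ through the linear boundary value form. Let $z_N$ be the best such bound and let $e_N=f^*-z_N$ be its *gap*. Under a mild condition, recalled in Section 2, Lagouanelle and Soubry [7] proved that the optimal cutting points are unique, that $e_{N+1}<e_N$, and that $e_N=O(1/N)$. Each new cutting point adds an unknown to a nonlinear system. It is therefore natural to ask how much it is certain to gain, and how accurately $f$ must be known to locate the solution.

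We first compute the best constant $\rho$ in the inequality $e_M\ge\rho\,e_N$, for every pair $M<N$. If the slopes stay in a prescribed interval $[L',U']$ with $L<L'<0<U'<U$, the worst function is the saw-tooth with $N$ equal teeth, simultaneously for all $M$ (Theorem 1). For instance, if a symmetric enclosure overestimates the Lipschitz constant by a factor two, the smallest possible value of $e_{20}/e_{21}$ is exactly $1+1/118096$. If no margin is prescribed, the best constant is $\lfloor N/M\rfloor$.

The extremal function depends on $N$, so we next fix a function with $L<f'<U$. Its relative gain $e_N/e_{N+1}-1$ is at least $c/N$ when $f'$ has bounded variation. It is at least $\exp(-o(N^{1-\alpha}))$ when $f\in C^{1,\alpha}$, $0\le\alpha<1$, and the latter estimate cannot be improved (Theorems 2 and 3).

When the enclosure is exact, an elementary function already behaves much worse. For the sine on $[0,21\pi]$, the optimal 11-section improves on the optimal 10-section by less than $10^{-82}$. A phase shift of $10^{-27}$ moves the middle cutting point of the 10-section by more than $1$ (Theorems 4 and 5).

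Section 2 recalls optimal multisections and earlier work. Section 3 rewrites them as orbits of an increasing map and introduces the saw-tooth. The general results are proved in Section 4, and Section 5 treats the sine. We use the following notation.

- $|Y|$ is the Lebesgue measure of $Y$, and $\|\cdot\|$ is the uniform norm on $X$.
- $F^j$ is the $j$-th iterate of a map $F$.
- The *slopes* of a function are its difference quotients.
- $C^{1,\alpha}$ is the space of functions with $\alpha$-Hölder derivative, and $C^{1,0}=C^1$.

## 2. Linear Forms and Optimal Multisections

### 2.1. OPTIMAL MULTISECTIONS

We call $f$ *admissible* if all its slopes lie in $]L,U[$. For $f\in C^1$ this is the hypothesis of [7, Theorem 5]: $f'(X)\subset[L,U]$, and $f'^{-1}(\{L,U\})$ has no interior point. We call $f$ *regular* if $f\in C^1$ and $L<f'<U$ on $X$.

The linear boundary value form [9] bounds $f$ from below on $[x,y]$ by

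$$z(x,y)=\frac{Uf(x)-Lf(y)+LU(y-x)}{U-L}.$$

An *$N$-section* is a sequence $a=u_0<u_1<\dots<u_N=b$. We put

$$z_N=\sup_u\min_j z(u_j,u_{j+1}),\qquad e_N=f^*-z_N,\qquad \delta_N=\frac{e_N}{e_{N+1}}-1 .$$

Thus $z_N$ is the bound of the optimal kite with $N-1$ centers in [7]. The case $N=2$ is the kite of [10]. The coefficients of $f(x)$ and $f(y)$ in $z$ are positive with sum one, so

$$|z_N(f)-z_N(\tilde f)|\le\|f-\tilde f\|. \tag{1}$$

### 2.2. EARLIER WORK

For $L=-U$, optimal multisections correspond to the best saw-tooth covers of Danilin [2] and of Hansen, Jaumard and Lu [5]. The size of such a cover is estimated in [5] by an integral. Extensions to certified optimization in any dimension are in [1, 11]. These estimates hold up to multiplicative factors and do not compare $e_M$ with $e_N$ for neighbouring indices. A regular saw-tooth also appears in [11, Theorem 5], as the equality case of an integral estimate.

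Our methods are related to the theory of circle maps. Families with two slopes, like the one in Section 3.2, were studied by Herman [6]. Summing the distortion over disjoint intervals, as in Theorem 2, is Denjoy's idea [3]. Gorodetski and Kleptsyn [4] prove log-Hölder continuity of rotation numbers by estimating the time one orbit needs to gain a turn on another. The analogue here is a bound $e_M/e_{M+J}-1\ge\exp(-CM/J)$, which Theorem 1 replaces by the exact extremal value for each finite $M$ and $J$. Lang [8] proves generic irregularity of the rotation number in $C^1$ families, which is close in spirit to the second part of Theorem 3.

## 3. Multisections as Orbits

### 3.1. A CHANGE OF VARIABLE

Let $f$ be admissible. Put $g=f-f^*$, $\gamma=-LU/(U-L)$, and

$$A(x)=\gamma\,(x-g(x)/L),\qquad B(x)=\gamma\,(x-g(x)/U).$$

Both functions are strictly increasing, and

$$A-B=g,\qquad f^*-z(x,y)=B(y)-A(x). \tag{2}$$

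Define $H=A\circ B^{-1}$ on $I=[B(a),B(b)]$, and extend it continuously to $\mathbb R$ with slope one. Then $H$ is an increasing homeomorphism, $H(s)\ge s$ for all $s$, and $H$ has a fixed point in $I$. A slope $\sigma$ of $f$ corresponds to the slope

$$\kappa(\sigma)=\frac{1-\sigma/L}{1-\sigma/U}$$

of $H$. The map $\kappa$ is an increasing bijection from $]L,U[$ onto $]0,\infty[$, with $\kappa(0)=1$. We write $F_\varepsilon=H+\varepsilon$. By (2), the equation $z(x,y)=f^*-\varepsilon$ means that $B(y)=F_\varepsilon(B(x))$.

Conversely, let $H$ be continuous and strictly increasing on a compact interval, with $\min(H(s)-s)=0$. Then

$$s\longmapsto\Big(\frac{Us-LH(s)}{-LU},\;H(s)-s\Big) \tag{3}$$

parametrizes the graph of an admissible function whose map is $H$. Translating and dilating a graph changes neither its slopes nor the ratios $e_M/e_N$. Examples may therefore be given through $H$, on any interval.

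### 3.2. THE REGULAR SAW-TOOTH

Let $L<L'<0<U'<U$, and put

$$q=\kappa(U')>1,\qquad r=\frac1{\kappa(L')}>1,\qquad p=\frac{r-1}{qr-1}\in\,]0,1[.$$

Define a homeomorphism $T$ of $\mathbb R$ by setting, for $j\in\mathbb Z$,

$$T(y)=\begin{cases}j+(y-j)/r,& j-1+p\le y\le j,\\ j+q(y-j),& j\le y\le j+p.\end{cases}$$

Then $T(y)\ge y$, $T(j)=j$ and $T(y+1)=T(y)+1$. The restriction of $T$ to $[0,N]$ corresponds by (3) to a function with $N$ congruent teeth, each rising with slope $U'$ and falling with slope $L'$. We call it the *$N$-tooth function*.

For $1\le M<N$, let $\rho(M,N)$ be the solution $\rho$ of

$$(T+\rho)^M(0)=N.$$

The left side is continuous, strictly increasing and unbounded in $\rho$, and equals $M$ at $\rho=1$. Hence the solution exists, is unique, and exceeds $1$.

## 4. Theoretical Results

The first lemma restates the existence and uniqueness theorem of [7] through the point-by-point construction of [2, 5]. We include the proof because the comparison statements are needed below.

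**LEMMA 1.** *Let $f$ be admissible and $N\ge1$.*

1. *We have $0<e_{N+1}<e_N$. The optimal $N$-section is unique and is given by $B(u_j)=F_{e_N}^j(B(a))$.*
2. *The number $F_\varepsilon^N(B(a))-B(b)$ has the sign of $\varepsilon-e_N$.*
3. *For any reals $\sigma_0=B(a),\sigma_1,\dots,\sigma_N=B(b)$,*
$$\min_j\,(\sigma_{j+1}-H(\sigma_j))\le e_N\le\max_j\,(\sigma_{j+1}-H(\sigma_j)).$$
*In particular, every $N$-section satisfies $\min_j z(u_j,u_{j+1})\le z_N\le\max_j z(u_j,u_{j+1})$.*

*Proof.* The map $\varepsilon\mapsto F^N_\varepsilon(B(a))$ is continuous, strictly increasing and unbounded above. If $s^*\in I$ is fixed by $H$, then $H^N(B(a))\le s^*$, with equality only if $s^*=B(a)$. Hence $H^N(B(a))<B(b)$, and there is a unique $\varepsilon^*>0$ with $F_{\varepsilon^*}^N(B(a))=B(b)$. This orbit is strictly increasing, so it defines an $N$-section with bound $f^*-\varepsilon^*$.

Suppose that $\sigma_{j+1}-H(\sigma_j)\le\varepsilon$ for all $j$. By induction $\sigma_j\le F^j_\varepsilon(B(a))$, hence $\varepsilon\ge\varepsilon^*$. If $\varepsilon=\varepsilon^*$, equality at $j=N$ forces equality for all $j$. The same argument applies with the inequalities reversed. By (2), this gives $e_N=\varepsilon^*$, uniqueness, and parts 2 and 3. Finally $F_{e_N}^{N+1}(B(a))>B(b)$, so $e_{N+1}<e_N$. ∎

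### 4.1. COMPARISON OF $e_M$ AND $e_N$

**(MAIN) THEOREM 1.** *Let $L<L'<0<U'<U$ and $1\le M<N$. Every $f$ with slopes in $[L',U']$ satisfies*

$$e_M\ge\rho(M,N)\,e_N .$$

*The $N$-tooth function gives equality for all $M<N$. The constant remains best possible among polynomials with $L'\le f'\le U'$ on $X$.*

*Proof.* Write $e=e_N$, $\rho=e_M/e>1$, and $t_j=F_e^j(B(a))$ for $j\ge0$. Then $t_{j+1}-t_j\ge e$ and $t_N=B(b)$. We compare $H$ with $T$ by means of the map $\Phi$ defined on $[0,\infty[$ by

$$\Phi(y)=t_j+e(y-j)\qquad\text{for } j-1+p<y\le j+p .$$

Since $t_j-ej$ is nondecreasing in $j$, the map $\Phi$ is strictly increasing and

$$\Phi(y')\ge t_{j+1}+e(y'-j-1)\qquad\text{for all } y'>j+p. \tag{4}$$

Let $y\ge0$ and $j-1+p<y\le j+p$. The slopes of $H$ lie in $[1/r,q]$. Using the upper bound when $y\ge j$ and the lower bound when $y<j$, we get

$$H(\Phi(y))\le H(t_j)+e\,(T(y)-j).$$

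Now $H(t_j)=t_{j+1}-e$ and $T(y)+\rho>y+1>j+p$. So (4) yields

$$F_{e_M}(\Phi(y))\le t_{j+1}+e\,(T(y)+\rho-j-1)\le\Phi(T(y)+\rho).$$

We iterate this inequality from $\Phi(0)=B(a)$ and obtain

$$\Phi(N)=B(b)=F_{e_M}^M(B(a))\le\Phi\big((T+\rho)^M(0)\big).$$

Thus $(T+\rho)^M(0)\ge N$, that is, $\rho\ge\rho(M,N)$.

For $H=T$ on $[0,N]$, Lemma 1 gives $e_N=1$ and $e_M=\rho(M,N)$. The Bernstein polynomials of the $N$-tooth function converge uniformly to it and have derivatives in $[L',U']$. The last assertion follows from (1). ∎

To evaluate the constant, put

$$D_M=\min_{0\le i\le M}\Big(\sum_{k=0}^{i-1}q^k+\sum_{k=1}^{M-i}r^k\Big),\qquad h=T(p)-p=\frac{(q-1)(r-1)}{qr-1}.$$

**PROPOSITION 1.**

1. $\rho(M,M+1)=1+1/D_M$.
2. *If $1\le J\le M$ and $m=\lfloor M/J\rfloor$, then $1+1/D_{m+1}\le\rho(M,M+J)\le1+1/D_m$.*
3. $\rho(M,N)<\lfloor N/M\rfloor+1-h$.

*Proof.* (1) Let $\rho(M,M+1)=1+\eta$ and $\theta_i=(T+1+\eta)^i(0)-i$. Then $\theta_{i+1}=T(\theta_i)+\eta$, and the sequence increases from $\theta_0=0$ to $\theta_M=1$. On $[0,1]$ we have $T(\theta)=\min\{q\theta,\,1-(1-\theta)/r\}$. Induction from each end gives

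$$\theta_i\le\eta\sum_{k=0}^{i-1}q^k,\qquad 1-\theta_i\le\eta\sum_{k=1}^{M-i}r^k .$$

Both are equalities at the first index with $\theta_i\ge p$. Adding them gives $\eta D_M=1$.

(2) Write $M$ as a sum of $J$ integers $k\in\{m,m+1\}$, and note that $D_m\le D_{m+1}$. For $\rho=1+1/D_m$, part 1 shows that $(T+\rho)^k(j)\ge j+k+1$ for every integer $j$ and both values of $k$. Hence $(T+\rho)^M(0)\ge M+J$. For $\rho=1+1/D_{m+1}$ the inequalities are reversed.

(3) Let $k=\lfloor N/M\rfloor+1$. The map $T+k-h$ sends $p+j$ to $p+j+k$ for every integer $j$. Since $0>p-1$, we get $(T+k-h)^M(0)>p-1+kM>N$. ∎

*Remark.* Up to factors depending only on $q$ and $r$, the number $D_M$ equals $\beta^M$, where $\ln\beta=\ln q\,\ln r/\ln(qr)$. The guaranteed relative gain from $J\le M$ additional cuts is therefore of exact order $\beta^{-M/J}$.

If $L=-U$ and $-L'=U'=\lambda U$, then $q=r=(1+\lambda)/(1-\lambda)$, $h=\lambda$ and $D_{2n}=(q^n-1)/\lambda$. The values $\lambda=1/2$ and $n=10$ give the example of the introduction.

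**COROLLARY 1.** *For $M<N$, every admissible $f$ satisfies $e_M\ge\lfloor N/M\rfloor e_N$. No larger constant is valid for all admissible polynomials.*

*Proof.* Let $k=\lfloor N/M\rfloor$. Since $H(s)\ge s$, we have $F_{\varepsilon/k}^k\ge F_\varepsilon$. Lemma 1 then gives $e_N\le e_{kM}\le e_M/k$. When $L'\to L$ and $U'\to U$, we have $h\to1$. Sharpness follows from Theorem 1 and Proposition 1(3). ∎

So $2M$ sections always divide the gap of $M$ sections by at least two, while $2M-1$ sections may leave it almost unchanged.

### 4.2. GAIN FOR A FIXED FUNCTION

Let $f$ be regular and put $\Lambda=\ln\kappa(f')$, so that $\Lambda(x)=\ln H'(B(x))$. For a closed interval $Y\subset X$ let

$$v(Y)=\max\{\Lambda(x)-\Lambda(y):x,y\in Y,\ x\le y\}.$$

Let $V_N$ be the sum of $v(Y)$ over the sections $Y$ of the optimal $N$-section.

**THEOREM 2.** *If $f$ is regular and $N=M+J$ with $M,J\ge1$, then*

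$$M e_M\ge\Big(N-J\tanh\frac{V_N}{4J}\Big)e_N .$$

*If $2J$ divides $M$ and $V>0$, the resulting constant $N-J\tanh(V/(4J))$ is best possible among regular functions with $V_N\le V$.*

*Proof.* Define $t_j$ as in Theorem 1, and put $s_i=F_{e_M}^i(B(a))$. Let $\varphi$ be the piecewise linear function with nodes $t_j$ and values $\varphi(t_j)=j$. Its slopes are at most $1/e_N$. Put

$$\theta_i=\varphi(s_i)-i,\qquad\theta_i'=\varphi(H(s_i)+e_N)-i-1 .$$

The sequence $\theta_0,\theta_0',\theta_1,\theta_1',\dots,\theta_M$ runs from $0$ to $J$, so its upward steps cover $[0,J]$. The steps from $\theta_i'$ to $\theta_{i+1}$ have total length at most $M(e_M/e_N-1)$.

Consider a step from $\theta_i$ to $\theta_i'$, with $i<M$. We have $s_i\in[t_j,t_{j+1}[$ for some $j<N$. Distinct $i$ give distinct $j$, because $s_{i+1}>t_{j+1}$. If $s_i=t_j$, the step has length zero. Otherwise $\theta_i$ and $\theta_i'$ have the same integer part, and their fractional parts $\xi,\xi'$ lie in $]0,1[$. The mean value theorem on $[t_j,s_i]$ and on $[s_i,t_{j+1}]$ gives

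$$\ln\frac{\xi'}{1-\xi'}-\ln\frac{\xi}{1-\xi}\le v([u_j,u_{j+1}]).$$

For $0\le k<J$, equip $]k,k+1[$ with the measure $d\xi/(\xi(1-\xi))$, where $\xi$ is the fractional part. Let $W_k$ be the mass of the part covered by upward steps of this second kind. We have just shown that $\sum_kW_k\le V_N$. Among sets of mass $W_k$, the interval centered at $\xi=1/2$ has the largest Lebesgue measure, namely $\tanh(W_k/4)$. By concavity,

$$J\le M\Big(\frac{e_M}{e_N}-1\Big)+\sum_k\tanh\frac{W_k}4\le M\Big(\frac{e_M}{e_N}-1\Big)+J\tanh\frac{V_N}{4J},$$

which is the stated inequality.

Now let $M=2mJ$, $Q=\exp(V/(2J))$ and $\theta=1/(1+Q)$. Define a continuous $H$ on $[0,N]$ as follows. The function $H(s)-s$ has period $2m+1$ and vanishes on $[0,m]\cup[m+1,2m+1]$. The slope of $H$ is $Q$ on $[m,m+\theta]$ and $1/Q$ on $[m+\theta,m+1]$.

Then $e_N=1$. Since $H(m+\theta)=m+1-\theta$, the orbit of $0$ under $F_{1+\theta/m}$ reaches $m+\theta$ in $m$ steps and $2m+1$ in $2m$ steps. Hence

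$$Me_M=M+2J\theta=N-J\tanh\frac V{4J}.$$

Rounding the corners monotonically in the derivative gives regular functions for which the negative variation of $\Lambda$ is $V$, so that $V_N\le V$. We conclude by (1). ∎

Taking $J=1$ gives

$$\delta_N\ge\frac{2}{N\,(1+\exp(V_{N+1}/2))}. \tag{5}$$

For a regular convex $f$ we have $V_N=0$, so $Ne_N$ is nonincreasing. For a regular $f$ whose derivative has bounded variation, $V_N$ is bounded and $\delta_N\ge c(f)/N$. Constant functions have $\delta_N=1/N$.

With less smoothness the order changes. Let $E_\alpha$ be the closure of the polynomials in $C^{1,\alpha}(X)$, $0\le\alpha<1$. This Banach space contains all functions with Lipschitz derivative, and $E_0=C^1(X)$. Let $\Omega_\alpha$ be the open set of regular $f\in E_\alpha$ with $f'(a)<0<f'(b)$.

**(MAIN) THEOREM 3.** *Let $0\le\alpha<1$.*

1. *Every regular $f\in C^{1,\alpha}(X)$ satisfies $\delta_N\ge\exp(-o(N^{1-\alpha}))$.*
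2. *For every positive sequence $\eta_N\to0$, the functions such that*
$$\delta_N<\exp(-\eta_NN^{1-\alpha})\quad\text{for infinitely many }N$$
*form a dense $G_\delta$ subset of $\Omega_\alpha$.*

*Proof.* (1) By (5), it suffices to show that $V_N=o(N^{1-\alpha})$. For $\alpha=0$ this follows from the uniform continuity of $\Lambda$, because at most $|X|/\eta$ sections are longer than any given $\eta>0$.

Let $\alpha>0$, let $C>0$ be a Hölder constant of $\Lambda$, and let $K$ be the set of global minimizers. Every section $Y$ contains a point where $|\Lambda|\ge v(Y)/2$, and $v(Y)\le C|Y|^\alpha$. So $\Lambda\neq0$ on a part of $Y$ of length at least $(v(Y)/(2C))^{1/\alpha}$. Since $\Lambda=0$ on $K\cap\,]a,b[$, we get

$$v(Y)\le2C\,|Y\setminus K|^\alpha .$$

Fix $\eta>0$. If a section $[x,y]$ contains a point $t$ with $g(t)>\eta$, then (2) gives

$$\eta<g(t)+e_N=(A(t)-A(x))+(B(y)-B(t)).$$

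As $A$ and $B$ are Lipschitz, the number of such sections is bounded independently of $N$. Hölder's inequality, applied to the other sections, gives

$$\limsup_N N^{\alpha-1}V_N\le2C\,|\{0<g\le\eta\}|^\alpha .$$

The right side tends to zero with $\eta$.

(2) Let $O_k$ be the set of $f\in\Omega_\alpha$ satisfying the inequality for some $N\ge k$. It is open by (1) of Section 2. By Baire's theorem it suffices to prove that $O_k$ is dense.

*Step 1: flattening.* Take a polynomial $f\in\Omega_\alpha$ and a minimizer $x^*$, which is interior. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[-1,1]$ and $\chi=1$ outside $[-2,2]$. Replace $f$ by $f^*+g(x)\chi((x-x^*)/\ell)$. The difference has first derivative $O(\ell)$ and second derivative $O(1)$, hence norm $O(\ell^{1-\alpha})$ in $E_\alpha$. We may thus assume that $f$ is smooth and that $H(s)=s$ on an interval $[c,d]$ interior to $I$.

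*Step 2: inserting an oscillation.* Fix a small $\theta\in\,]0,1/20[$. In what follows $\varepsilon>0$ is sufficiently small. Let $t=F_\varepsilon^{n_1}(B(a))$ be the first point of the forward orbit with $t\ge c+\varepsilon$. Its predecessor is $t-\varepsilon\in[c,c+\varepsilon[$. Let $t'=F_\varepsilon^{-n_2}(B(b))$ be the first point of the backward orbit with $t'\le d$. Then $t'>d-\varepsilon$.

Choose an integer $n$ such that

$$P:=\frac{t'-t}{2n+3/2}\in[\varepsilon+\theta\varepsilon^{1+\alpha},\ \varepsilon+2\theta\varepsilon^{1+\alpha}].$$

This is possible because the real solutions $n$ fill an interval with length of order $\varepsilon^{\alpha-1}$. Note that $P\le2\varepsilon$ and that $n$ is of order $1/\varepsilon$. Put

$$\tilde H(s)=s+(P-\varepsilon)\Big(1+\sin\frac{2\pi(s-t)}P\Big)\quad\text{on }\Big[t-\frac P4,\ t'-\frac{3P}4\Big],$$

and $\tilde H=H$ elsewhere. Let $\mu=2\pi(P-\varepsilon)/P$, so that $\pi\theta\varepsilon^\alpha\le\mu\le4\pi\theta\varepsilon^\alpha<1$.

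The added term and its derivative vanish at both ends of the interval. This derivative is Lipschitz, is bounded by $\mu$, and has $\alpha$-Hölder constant $O(\mu P^{-\alpha})=O(\theta)$. Formula (3), shifted up by $f^*$, gives a function $\tilde f$ on $X$ equal to $f$ outside the flat interval. On that interval $\tilde f'(x)=\kappa^{-1}(\tilde H'(s))$, and the map $x\mapsto s$ is Lipschitz uniformly in $\varepsilon$ and $\theta$. Hence $\tilde f\in E_\alpha$, and its distance to $f$ is $O(\theta)$ uniformly in $\varepsilon$. For small $\theta$, therefore, $\tilde f$ lies in $\Omega_\alpha$ and is as close to $f$ as we wish.

*Step 3: two comparison sequences.* Let $Q=1+\mu/2$. Define

$$y_0=0,\qquad y_i=\frac\pi2Q^{i-n}\ \ (1\le i\le n),\qquad y_{2n-i}=\pi-y_i\ \ (0\le i\le n),$$

and $y_i=\pi$ for $i>2n$. Since $\sin y\ge y/2$ on $[0,\pi/2]$,

$$y_{i+1}-y_i-\mu\sin y_i\le y_1\qquad\text{for all }i\ge0 .$$

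Put $\sigma_i^\pm=t+P\,(i\pm y_i/(2\pi))$. Then $\sigma^\pm_0=t$ and $\sigma^+_{2n+1}=\sigma^-_{2n+2}=t'$. At all steps up to the arrival at $t'$,

$$\sigma_{i+1}^\pm-\tilde H(\sigma_i^\pm)=\varepsilon\pm\frac P{2\pi}\,(y_{i+1}-y_i-\mu\sin y_i).$$

Complete both sequences by the orbits from $B(a)$ to $t$ and from $t'$ to $B(b)$, which the modification does not affect. With $N=n_1+n_2+2n+1$ and $\Delta=Py_1/(2\pi)$, Lemma 1(3) gives

$$\varepsilon-\Delta\le e_{N+1}(\tilde f)<e_N(\tilde f)\le\varepsilon+\Delta .$$

Moreover $\Delta\le\frac12\varepsilon Q^{1-n}\le\varepsilon\exp(-c_1\varepsilon^{\alpha-1})$, with $c_1>0$ independent of $\varepsilon$. Corollary 1 gives $(N+1)(\varepsilon-\Delta)\le e_1(\tilde f)=e_1(f)$, so $N=O(1/\varepsilon)$. Thus

$$\delta_N(\tilde f)\le\frac{2\Delta}{\varepsilon-\Delta}\le\exp(-c_2N^{1-\alpha}),$$

with $c_2>0$ independent of $\varepsilon$. When $\varepsilon\to0$ we have $N\to\infty$, so eventually $N\ge k$ and $\eta_N<c_2$. Then $\tilde f\in O_k$. ∎

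## 5. Application to the Sine

In this section $X=[0,(4n+1)\pi]$ and $[L,U]=[-1,1]$. The functions $f_\tau(x)=\sin(x+\tau)$ are admissible but not regular.

Let $S_\pm(y)=y\pm\sin y$. Both maps are odd and strictly increasing, and $S_\pm(\pi-y)=\pi-S_\mp(y)$. If we write $u_i+\tau=2\pi i+y_i$, then for $f_\tau$

$$z(u_i,u_{i+1})=-\pi-\tfrac12\big(S_-(y_{i+1})-S_+(y_i)\big). \tag{6}$$

Define $w_0=\pi/2$ and $w_{k+1}=w_k^3/12$, so that $w_k=\sqrt{12}\,(\pi/\sqrt{48})^{3^k}$. For $0\le w\le\pi/2$, Taylor's formula gives

$$\frac{w^3}7\le S_-(w)\le\frac{w^3}6-\frac{w^5}{120}+\frac{w^7}{5040}\le\frac{w^3}6-\frac{w^9}{10368}\le S_+\Big(\frac{w^3}{12}\Big).$$

In particular,

$$S_-(w_k)\le S_+(w_{k+1})\le 2w_{k+1}. \tag{7}$$

### 5.1. GAIN FROM ONE CUTTING POINT

**THEOREM 4.** *For $f=\sin$ and every $n\ge1$,*

$$4^{-3^n}\le z_{2n+1}-z_{2n}\le2w_n<7\cdot2^{-3^n},\qquad\text{while}\qquad e_{2n+1}>1.8 .$$

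*Proof.* Put $y_0=0$, $y_i=w_{n-i}$ for $1\le i\le n$, $y_{2n-i}=\pi-y_i$ for $0\le i\le n$, and $y_{2n+1}=\pi$. By (7) and the symmetry of $S_\pm$,

$$S_-(y_{i+1})-S_+(y_i)\le2w_n\qquad(0\le i\le2n).$$

The points $2\pi i+y_i$, $i\le2n$, form a $2n$-section. The points $2\pi i-y_i$, $i\le2n+1$, form a $(2n+1)$-section. By (6) and Lemma 1(3),

$$-\pi-w_n\le z_{2n}<z_{2n+1}\le-\pi+w_n .$$

This proves the upper bound, and also $e_{2n+1}\ge\pi-1-w_1>1.8$.

For the lower bound, the section $0,2\pi,\dots,4\pi n,(4n+1)\pi$ shows that $z_{2n+1}\ge-\pi$. Now let $(y_i)$ describe the optimal $2n$-section, and write $z_{2n}=-\pi-\eta/2$. Then

$$S_-(y_{i+1})=S_+(y_i)+\eta,\qquad y_0=0,\quad y_{2n}=\pi .$$

We have $\eta>0$, since otherwise all $y_i\le0$. Hence $(y_i)$ is increasing. Uniqueness and the symmetry of the sine about the midpoint of $X$ give $y_n=\pi/2$.

Since $\eta=S_-(y_1)\le y_1$, we have $y_{i+1}^3/7\le3y_i$ for $1\le i<n$, and so $(y_{i+1}/5)^3\le y_i/5$. Therefore $y_1\ge5(\pi/10)^{3^{n-1}}$, and

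$$z_{2n+1}-z_{2n}\ge\eta/2\ge y_1^3/14\ge4^{-3^n}.\qquad∎$$

### 5.2. ACCURACY NEEDED FOR THE CUTTING POINTS

By (1), the optimal bound is well conditioned. The optimal cutting points need not be.

**(MAIN) THEOREM 5.** *Let $n\ge3$, and let $u_i(f)$ denote the points of the optimal $2n$-section of $f$.*

1. *If $w_{n-1}\le\tau\le0.1$, then $u_n(f_\tau)>u_n(\sin)+1$ and $u_n(f_{-\tau})<u_n(\sin)-1$.*
2. *If $f$ is admissible and $\|f-\sin\|\le\zeta\le9^{-3^n}$, then $|u_i(f)-u_i(\sin)|\le9\zeta^{3^{-n}}\le1$ for all $i$.*

*Proof.* (1) By (6), the optimal section of $f_\tau$ satisfies $S_-(y_{i+1})=S_+(y_i)+\eta$ for some $\eta$, with $y_0=\tau$ and $y_{2n}=\pi+\tau$. If $\eta\le0$, then $y_i<\pi$ would imply $y_{i+1}<\pi$, contradicting the value of $y_{2n}$. So $\eta>0$.

By (7), $y_i\ge w_{k+1}$ implies $y_{i+1}\ge w_k$. Hence $y_{n-1}\ge\pi/2$, and

$$S_-(y_n)\ge S_+(\pi/2)=\pi-S_-(w_0)\ge\pi-S_+(w_1)=S_-(\pi-w_1).$$

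Since $u_n(\sin)=2\pi n+\pi/2$, we obtain

$$u_n(f_\tau)-u_n(\sin)\ge\pi/2-w_1-\tau>1 .$$

The reflection of $X$ about its midpoint exchanges $f_\tau$ and $f_{-\tau}$, which gives the other inequality.

(2) Put $d_i=|u_i(f)-u_i(\sin)|$. For the sine, $z(x,y)=(S_+(x)-S_-(y))/2$. By (1), on each optimal section of $f$ this quantity is within $2\zeta$ of $z_{2n}(\sin)$. Hence

$$|S_-(u_{i+1}(f))-S_-(u_{i+1}(\sin))|\le2d_i+4\zeta .$$

The left side is at least $\psi(d_{i+1})$, where $\psi(d)=d-2|\sin(d/2)|$. The function $\psi$ is strictly increasing, and $\psi(d)=2S_-(d/2)\ge d^3/28$ on $[0,1]$.

Let $R_i=9\zeta^{3^{-i}}$, so that $R_i\le R_n\le1$ for $i\le n$. If $i<n$ and $d_i\le R_i$, then

$$\psi(d_{i+1})\le22\,\zeta^{3^{-i}}\le R_{i+1}^3/28\le\psi(R_{i+1}).$$

As $d_0=0$, induction gives $d_i\le R_i$ for $i\le n$. The remaining indices follow by reflection. ∎

Consider any method that receives values of $f$ and of its derivatives with absolute errors up to $\tau=w_{n-1}$. The values of the sine and its derivatives are valid answers for both $f_\tau$ and $f_{-\tau}$. The method therefore cannot guarantee the middle cutting point within distance one, however many evaluations it makes. In particular, this applies to the point and interval Newton methods considered in [7, Section 5.1] when they use such data. By part 2, accuracy $9^{-3^n}$ does determine all the cutting points within distance one. The number of digits required is thus $\Theta(3^n)$.

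**EXAMPLE.** Table 1 gives the quantities of Theorems 4 and 5, rounded upwards. Double precision data are already insufficient for nine cutting points.

*Table 1.*

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Cutting points, $2n-1$ | 5 | 7 | 9 | 11 |
| Upper bound on the gain from one more cut | $3.7\cdot10^{-9}$ | $1.1\cdot10^{-27}$ | $2.4\cdot10^{-83}$ | $2.9\cdot10^{-250}$ |
| Phase shift that moves $u_n$ by more than 1 | $2.9\cdot10^{-3}$ | $1.9\cdot10^{-9}$ | $5.3\cdot10^{-28}$ | $1.2\cdot10^{-83}$ |

## 6. Conclusion

For a fixed derivative enclosure, the strict monotonicity of optimal multisection bounds has an exact quantitative form. The best constant is $\rho(M,N)$ when the slopes keep a prescribed margin, and $\lfloor N/M\rfloor$ otherwise. For a fixed regular function, the guaranteed gain from one more cut depends on smoothness, and its order is sharp in each class $C^{1,\alpha}$, $0\le\alpha<1$.

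These results have two consequences for algorithms. First, a small difference between consecutive optimal bounds is not evidence of convergence. Doubling the number of sections does provide such evidence, since Corollary 1 gives $f^*-z_{2N}\le z_{2N}-z_N$. Second, an iteration for the cutting points should be stopped when the bounds of the sections nearly agree, which certifies near optimality by Lemma 1(3). Requiring closeness to the optimal points themselves may take exponentially many digits. Enclosures that are recomputed on each section are not covered by this analysis.
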